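# Recursive Generation versus Curve Ensembles in Cold-Start Forecasting: A Seventh-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A new product's life-cycle can be forecast in two ways. A *recursive generator* feeds realized adoption into a state that drives further adoption. A *curve ensemble* draws a latent curve, lets customers act independently given that curve, and updates by Bayes' rule. We ask how much accuracy feedback can add, and how many past launches are needed to detect it. **Methodology/results:** We study smooth generators with a nonlinear state of any finite dimension, in a market of $N$ customers. The excess log-loss of the best ensemble has an explicit limit, which vanishes exactly when the feedback loop satisfies a passivity condition. If passivity fails, a bounded number of launches detects feedback. If it holds strictly, the excess loss is $O(N^{-7})$ and at least order $N^7$ launches are needed. The exponent is sharp. For generators without memory, Hankel matrices of the sales curve give matching bounds of order $N^{4m-1}$, and every exponent $7,11,15,\dots$ occurs. **Managerial implications:** For standard word-of-mouth models, some ensemble in which customers never influence one another forecasts almost exactly as the true model does. In large markets, predictive accuracy alone cannot justify seeding decisions.

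## 1. Introduction

Cold-start forecasts are made before a product has much history of its own. One approach starts from a population of life-cycle curves and reweights it as sales arrive (Lei et al. 2023, Guo et al. 2025). Zhou et al. (2026) take another. Their forecaster generates each period's outcome from a recurrent state and then updates the state with that outcome. They report better accuracy than Bayesian baselines, bound the rollout error when a feedback gain $\kappa$ is below one, and use the forecasts to recommend launch actions such as seeding.

Their comparison raises a question that benchmarks cannot settle. Does feedback capture something that *no* population of curves can capture? If so, can a firm see this in its library of past launches?

### 1.1. From exact equivalence to the size of the library

This is the forecasting form of the old problem of true versus spurious contagion. Any mean adoption curve can be reproduced by independent customers, so evidence of feedback must come from fluctuations. Existing theory asks when a contagion model has exactly the law of a latent-factor model. Exact equality is fragile, and its failure says nothing about how much data is needed. We measure the distance to the whole class of ensembles.

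### 1.2. A seventh-power law for recursive life-cycle models

Theorem 1 computes the large-market value of feedback and characterizes when it is zero. Theorem 2, the main result, shows that every strictly passive generator is within Kullback–Leibler divergence $O(N^{-7})$ of an ensemble. This holds for the joint law of all $N$ adoption times, however strong the feedback. Theorem 3 proves sharpness and finds the higher exponents.

For example, let each customer's hazard be $\varphi_0e^{\beta x}$, where $x$ is current penetration. If $\beta>2$, a bounded number of launches rules out every ensemble. If $0<\beta<2$, the number needed is of exact order $N^7$.

Section 2 reviews related work, and Section 3 defines the problem. Section 4 states the theorems, Section 5 applies them, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Work

### 2.1. Cold-Start Forecasting and Adoption Models

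The two forecasting families correspond to the observation-driven and parameter-driven models of Cox (1981). Bemmaor (1994) derives the curve of Bass (1969) from customer heterogeneity. Van den Bulte and Lilien (2001) show that an omitted common influence can account for apparent contagion. Baek et al. (2021) bound how early market size can be learned within the Bass and SIR models. We ask whether the feedback mechanism itself can be established.

### 2.2. Contagion and Conditional Independence

Feller (1943) observed that contagion and mixing can produce the same counts. Hawkes (1971) matched a self-exciting process with a doubly stochastic one to second order. The closest recent work, arXiv:2612.26908, proves that a nontrivial stationary linear Hawkes process is a Cox process exactly when its kernel is exponential. It also gives a consistent test of the Cox hypothesis.

Liggett et al. (2007) study exact mixture representations of mean-field spin systems. Mai (2020) surveys such representations and lists testing for conditional independence among the open problems. We know of no earlier result giving the order of the distance from adoption models to all conditionally independent laws.

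### 2.3. Methods Used in the Proofs

Theorem 1 combines the likelihood-ratio approach to mean-field fluctuations (Sznitman 1984) with the principle that mixing increases dispersion (Shaked 1980). Our test uses a nonnegative polynomial as a witness against latent variables, as in Ver Steeg and Galstyan (2013). We also use moment matching (see Wu and Yang 2020), the Hubbard–Stratonovich identity, and Volterra series (Brockett 1976). The main new ingredient is a construction of ensembles on time blocks of length of order $1/N$.

## 3. Problem Formulation

A launch is observed on a fixed window $[0,T]$. Customer $i\le N$ has adoption time $\tau_i\in E=[0,T]\cup\{\infty\}$. Penetration is $X_t=N^{-1}\#\{i:\tau_i\le t\}$.

A **recursive generator** has a state $h_t\in\mathbb R^d$ with

$$\dot h_t=f(t,X_t,h_t),$$

and each remaining customer adopts with hazard $\varphi(t,X_{t-},h_t)$. The fixed initial state $h_0$ may encode product descriptors and reference information. This is a continuous-time, customer-level counterpart of the recursion of Zhou et al. (2026). We call the generator *memoryless* if $d=0$.

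**Assumption 1.** The functions $f$ and $\varphi>0$ are $C^\infty$, and $f$ is uniformly Lipschitz in $h$. None of $f,\varphi,h_0,T$ depends on $N$.

With respect to $(\text{Lebesgue}+\delta_\infty)^{\otimes N}$, the law $P$ of a launch has density

$$p(\tau)=\prod_{\tau_i\le T}\varphi(\tau_i,X_{\tau_i-},h_{\tau_i})\cdot\exp\Big(-N\int_0^T(1-X_t)\varphi(t,X_t,h_t)\,dt\Big).\tag{1}$$

A **curve ensemble** is a law $Q=\int\mu^{\otimes N}\pi(d\mu)$, where each $\mu$ is a probability on $E$ with a density on $[0,T]$. The prior $\pi$ is unrestricted and may depend on $N$. The curves may therefore contain arbitrary common shocks.

The **value of feedback** is

$$\Delta_N=\inf_Q\mathrm{KL}(P\|Q).$$

This is the least expected excess log-loss of an ensemble over a whole launch. By the chain rule and data processing, it also bounds the excess loss at every forecast origin and for every summary, such as the peak.

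The **required library size** $n_N$ is the least $n$ for which some test on $n$ independent launches errs with probability at most $1/4$, both under $P$ and under every ensemble. It is infinite if there is no such test. Pinsker's inequality gives

$$n_N\ge 1/(2\Delta_N).\tag{2}$$

## 4. Methodology

### 4.1. Method Overview

Under strict passivity, an ensemble can imitate the dependence among three nearly simultaneous adoptions. At four it can meet an obstruction, because the square of a quadratic function of the latent curve has nonnegative mean.

Informally, four adoptions within time $1/N$ interact with relative strength $N^{-4}$, and a launch contains order $N$ such quadruples. The signal is $N^{-3}$ and the noise is $N^{1/2}$, so their squared ratio is $N^{-7}$. The main work is to prove that no other feature of the data carries more information.

### 4.2. The Loop Operator and the Hankel Matrices

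Let $(F_t,\bar h_t)$ be the deterministic life-cycle, with $F_0=0$ and $\dot F=(1-F)\bar\varphi$. Here $\bar h$ is the state driven by $F$, and $\bar\varphi_t=\varphi(t,F_t,\bar h_t)$. Write $\|\cdot\|$ for the norm of $L^2([0,T],dF)$.

An external perturbation $v$ of the log-hazard changes penetration, to first order, by

$$D_v(t)=(1-F_t)\int_0^t\bar\varphi_sv_s\,ds.$$

The generator responds by changing its log-hazard by

$$Av=(\partial_x\log\varphi)D_v+(\partial_h\log\varphi)\cdot\tilde h,\qquad \dot{\tilde h}=(\partial_xf)D_v+(\partial_hf)\tilde h,\quad\tilde h_0=0,$$

with derivatives taken along the deterministic life-cycle. The **loop operator** $A$ is a Volterra operator with bounded kernel. Hence $(I-A)^*(I-A)$ has an orthonormal eigenbasis $(e_j)$ with eigenvalues $s_j^2$, where $s_j>0$.

Put $|D|^2=\int_0^TD_t^2\,dt+D_T^2$. We call the generator **passive** if all $s_j\le1$. It is **strictly passive** if, for some $\gamma>0$,

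$$\|v\|^2-\|v-Av\|^2\ge\gamma|D_v|^2\quad\text{for all }v.\tag{3}$$

Finally, define

$$\Gamma(t,x,h)=\int_0^x\log\varphi(t,u,h)\,du,\qquad \Psi=-(1-x)\varphi-\partial_t\Gamma-\partial_h\Gamma\cdot f.$$

If $\varphi$ depends only on $x$, then $-\Psi$ is the sales rate as a function of penetration. For a memoryless generator, let

$$H_m(t)=\big(\partial_x^{r+s}\Psi(t,F_t)\big)_{r,s=1}^m.$$

In that case Lemma 2 shows that the left side of (3) equals

$$\int_0^T\partial_x^2\Psi(t,F_t)D_v(t)^2\,dt+\partial_x\log\varphi(T,F_T)\,D_v(T)^2.\tag{4}$$

### 4.3. Theoretical Analysis

Assumption 1 is in force throughout. Constants $c,C>0$ may depend on the generator, $T$ and $m$, but not on $N$. Bounds hold for all sufficiently large $N$.

**Theorem 1 (Value of feedback).**

$$\lim_{N\to\infty}\Delta_N=\frac12\sum_{j:\,s_j>1}\big(s_j^{-2}-1+\log s_j^2\big)<\infty.$$

*If the generator is not passive, the limit is positive and $\limsup n_N<\infty$. If it is passive, the limit is zero and $n_N\to\infty$.*

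**Theorem 2 (Seventh-power law).** *Every strictly passive generator satisfies*

$$\Delta_N\le CN^{-7},\qquad n_N\ge cN^7.$$

**Theorem 3 (Exact exponents).** *Let the generator be memoryless, and let $m\ge2$.*

*(i) If $\partial_x\varphi(T,F_T)>0$ and $H_{m-1}(t)$ is positive definite on $[0,T]$, then $\Delta_N\le CN^{1-4m}$ and $n_N\ge cN^{4m-1}$.*

*(ii) If some $H_m(t)$ has a negative eigenvalue, then $\Delta_N\ge cN^{1-4m}$ and $n_N\le CN^{4m-1}$.*

A gain bound such as $\kappa<1$ limits the size of a feedback loop, whereas passivity concerns its direction. The next section gives arbitrarily weak loops that are not passive and arbitrarily strong loops that are strictly passive.

## 5. Analytical Studies

### 5.1. Study 1: Contagion through Cumulative Adoption

**Proportional hazards.** For $\varphi=\varphi_0e^{\beta x}$,

$$\Psi^{(r)}(x)=\varphi_0\beta^{r-1}e^{\beta x}\big(r-\beta(1-x)\big),\qquad \det H_2(t)=-\varphi_0^2\beta^4e^{2\beta F_t}.$$

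If $\beta<0$ or $\beta>2$, then $\Psi''(0)<0$, so (4) takes negative values. If $0<\beta<2$, both parts of Theorem 3 apply with $m=2$. For every $T>0$ we obtain:

| Contagion strength | Value of feedback $\Delta_N$ | Launches needed $n_N$ |
|---|---|---|
| $\beta<0$ or $\beta>2$ | $\Theta(1)$ | $\Theta(1)$ |
| $0<\beta<2$ | $\Theta(N^{-7})$ | $\Theta(N^7)$ |

**The Bass model with curvature.** For $\varphi=\varphi_0+\beta x+\varepsilon x^2$ with positive coefficients, $\Psi''=2(\beta-\varepsilon)+6\varepsilon x$ and $\det H_2=-36\varepsilon^2$. Thus $n_N=\Theta(N^7)$ when $\varepsilon<\beta$, and $n_N=\Theta(1)$ when $\varepsilon>\beta$.

**Every exponent occurs.** Take

$$\Psi(x)=-\varphi_0(1-x)+\sum_{r=2}^{2m-1}\frac{x^r-x}{r(r-1)}.$$

Then $\varphi=-\Psi/(1-x)$ is a polynomial with positive coefficients. The matrix $H_{m-1}(0)=((r+s-2)!)$ is a moment matrix of the exponential distribution, so it is positive definite. The last row of $H_m(0)$ is nonzero but has a zero diagonal entry, so $H_m(0)$ has a negative eigenvalue. For small $T$, therefore, $n_N=\Theta(N^{4m-1})$.

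Here and below, $\varphi$ is modified away from the reachable states so that it is positive everywhere.

### 5.2. Study 2: Fading Influence on a Platform

Online adoption is often modeled with the hazard $\varphi_0+\int_{[0,t)}k(t-s)\,dX_s$ (Crane and Sornette 2008). Let $k(t)=\sum_{j\le d}\beta_je^{-b_jt}$ with $\beta_j,b_j>0$. Such sums approximate power laws. The hazard equals $\varphi_0+\sum_j\beta_j(X_{t-}-h_{j,t})$, where $\dot h_j=b_j(X-h_j)$ and $h_{j,0}=0$.

**Proposition 1.** *Every such generator is strictly passive.*

At least order $N^7$ launches are thus needed to distinguish this word of mouth from external exposure, for any positive $\beta_j$ and $b_j$.

## 6. Concluding Remarks

Feedback that violates passivity is visible in a bounded library. Strictly passive feedback is invisible in any library of size $o(N^7)$, even with exact adoption times. The indistinguishable models disagree about interventions. In an ensemble, forcing some customers to adopt has no effect on the others. Measuring the return to seeding therefore requires experiments, richer data, or restrictions on common shocks.

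The results have three limits. They concern a fixed window and a market of interchangeable customers. They give no exact rate on the boundary of passivity or for degenerate Hankel matrices, and with memory $N^7$ is only a lower bound. Finally, our ensemble is built from the true generator, so recursion may still be the easier model to fit.

---

# Online Appendix

Write $D=X-F$. Let $P_0$ be the law under which customers adopt independently with hazard $\bar\varphi$. Denote its density by $p_0$ and its expectation by $\mathbb E_0$, and put $\ell=p/p_0$. Reachable states are bounded. The hazard therefore lies in $[c,C]$ and is Lipschitz in the past of $X$ for the supremum norm. Fix $m\ge2$ and $J=8m+4$.

## A. Likelihood Estimates

**Lemma 1.**

*(a) $P(\|D\|_\infty>u)\le2e^{-cNu^2}$ for all $u>0$.*

*(b) $|\log\ell|\le CN$, and $\mathbb E_0\ell^{1+\alpha}\le C$ for some $\alpha>0$.*

*(c) Let $R(\tau)$ be symmetric, and obtain $R'$ by independently resampling $\tau_1$ under $P_0$. If $\mathbb E_0|R-R'|^k\le C_k\epsilon^k$ for every $k$, then $\mathbb E_P(R-\mathbb E_0R)^2\le CN\epsilon^2$.*

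*Proof.* Let $\lambda=N(1-X)\varphi$ and $M=NX-\int\lambda\,dt$. Under $P$, the martingale $M$ has unit jumps and predictable variation at most $CN$. Gronwall's inequality gives $\|D\|_\infty\le C\|M\|_\infty/N$. Bernstein's martingale inequality and $\|D\|_\infty\le1$ give (a).

Put $U=\log(\varphi/\bar\varphi)$, so $|U|\le C\|D\|_\infty$. Then

$$\log\ell=\int U\,dM+\int\lambda(U-1+e^{-U})\,dt,$$

which is $O(N)$. The stochastic exponential

$$\mathcal E=\exp\Big(2\alpha\int U\,dM-\int\lambda(e^{2\alpha U}-1-2\alpha U)\,dt\Big)$$

has $P$-mean at most one. For $\alpha\le1$ we have $\ell^\alpha\le\mathcal E^{1/2}e^{C\alpha N\|D\|_\infty^2}$. Cauchy–Schwarz and (a) give (b) for small $\alpha$.

For (c), each Doob martingale increment of $R$ under $P_0$ has $L^k$ norm $O(\epsilon)$. By Burkholder's inequality, $R-\mathbb E_0R$ has $L^k(P_0)$ norm $O(\sqrt N\epsilon)$. Apply Hölder's inequality and (b). ∎

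With $B_l$ the Bernoulli numbers ($B_1=-1/2$), set

$$\Gamma_N=\sum_{l=0}^J\frac{B_l}{l!\,N^l}\partial_x^l\Gamma.$$

Define $\Psi_N$ as $\Psi$, with $\Gamma_N$ in place of $\Gamma$. For a bounded path $D$, let $h$ be the state driven by $F+D$, and put

$$\mathcal L_N(D)=\int_0^T\Psi_N(t,F_t+D_t,h_t)\,dt+\Gamma_N(T,F_T+D_T,h_T).$$

Define $\mathcal L$ likewise from $\Psi$ and $\Gamma$. Integration by parts writes $N^{-1}\log p_0$ as an affine functional $\mathcal L^0(D)$.

**Lemma 2.** *For bounded constants $c_N$, we have $\log p=N\mathcal L_N(D)+c_N+O(N^{-J})$ almost everywhere. Moreover,*

$$\mathcal L(D)-\mathcal L^0(D)=\tfrac12\mathcal Q(D)+O(\|D\|_\infty^3),$$

*where $\mathcal Q$ is a quadratic form with $|\mathcal Q(D)|\le C|D|^2$ and $\mathcal Q(D_v)=\|v\|^2-\|v-Av\|^2$.*

*Proof.* By the Euler–Maclaurin formula,

$$N\big[\Gamma_N(t,x+1/N,h)-\Gamma_N(t,x,h)\big]=\log\varphi(t,x,h)+O(N^{-J-1}).$$

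Sum the jumps and the continuous increments of $N\Gamma_N(t,X_t,h_t)$, and compare with (1). This gives the first claim with $c_N=-N\Gamma_N(0,0,h_0)$.

By variation of constants, the linear and quadratic Taylor terms of $\mathcal L-\mathcal L^0$ are continuous in $|\cdot|$. The paths $D_v$ are dense for this norm, so it suffices to compute those terms at $D=\epsilon D_v$. The chain rule gives

$$\mathcal L-\mathcal L^0=\int U\,d(F+D)-\int(1-F-D)\bar\varphi(e^U-1)\,dt.$$

Here $U=\epsilon Av+O(\epsilon^2)$ and $\dot D_v+\bar\varphi D_v=v\dot F$. The expression is therefore $\epsilon^2\big(\langle v,Av\rangle-\frac12\|Av\|^2\big)+O(\epsilon^3)$. ∎

## B. Proof of Theorem 1

**The Gaussian limit.** Define

$$\zeta_j(\tau)=e_j(\tau)\mathbf 1_{\{\tau\le T\}}-\int_0^{\tau\wedge T}e_j\bar\varphi\,dt,\qquad \xi_j=N^{-1/2}\sum_i\zeta_j(\tau_i).$$

By the martingale isometry and representation for one customer, the $\zeta_j$ are an orthonormal basis of the centered square-integrable functions under $P_0$. Also, $\int_0^t\zeta_j\,dF=D_{e_j}(t)$. If $s_j\ne1$, then $e_j$ lies in the range of $A+A^*-A^*A$, so $\zeta_j$ is bounded.

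Under $P_0$, the Hilbert-space central limit theorem shows that the $\xi_j$ converge to independent standard normals $Z_j$, jointly with $\sqrt ND\Rightarrow\sum_jZ_jD_{e_j}$. Note that $\sum_j|1-s_j^2|\le C\sum_j|D_{e_j}|^2<\infty$. By Lemma 2,

$$\ell\Rightarrow\prod_js_j\exp\big(\tfrac12(1-s_j^2)Z_j^2\big).$$

The constant is fixed by Lemma 1(b), which forces the limit to have mean one. Thus $P$ is contiguous to $P_0$, and under $P$ the $\xi_j$ converge to independent $\mathcal N(0,s_j^{-2})$ variables. Put $\chi_j=\frac12(s_j^{-2}-1+\log s_j^2)$, a summable sequence.

**Upper bound.** Fix a finite set $S$ of indices with $s_j<1$. Draw independent $\theta_j\sim\mathcal N(0,s_j^{-2}-1)$ for $j\in S$. Reset $\theta$ to zero if its norm exceeds $1/\epsilon$, and also independently with probability $\epsilon$. Let $Q$ mix the curves with density $1+N^{-1/2}\theta\cdot\zeta$ relative to the $P_0$ marginal.

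Uniformly for bounded $\theta$,

$$\prod_i\big(1+N^{-1/2}\theta\cdot\zeta(\tau_i)\big)=\exp\big(\theta\cdot\xi-\tfrac12\theta\cdot\theta+o_P(1)\big).$$

Since $dQ/dP_0\ge\epsilon$, Lemma 1(b) makes the positive part of $\log(dP/dQ)$ uniformly integrable under $P$. Hence $\limsup\mathrm{KL}(P\|Q)$ is at most the corresponding divergence in the Gaussian limit. Letting $\epsilon\downarrow0$ gives $\limsup\Delta_N\le\sum_{j\notin S}\chi_j$. Now let $S$ increase to $\{j:s_j<1\}$.

**Lower bound.** Fix a finite set $S$ of indices with $s_j>1$. Let $B$ be the event that the sample covariance matrix of $(\zeta_j(\tau_i))_{j\in S}$ is within $N^{-1/4}$ of the identity. By contiguity, $P(B)\to1$. Put

$$\psi=\mathbf 1_B\exp\Big(-\tfrac12\sum_{j\in S}(s_j^2-1)\xi_j^2\Big).$$

Take any sequence of curves $\mu_N$, and pass to a subsequence along which $\mathrm{Cov}_{\mu_N}(\zeta)$ converges. If the limit is not the identity, then $\mu_N^{\otimes N}(B)\to0$. Otherwise $\xi-\mathbb E\xi$ is asymptotically standard normal. This convergence is uniform over translates of a bounded Lipschitz function, and the Gaussian expectation of the exponential above is largest at zero shift. Thus

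$$\limsup_N\sup_Q\mathbb E_Q\psi\le\prod_{j\in S}s_j^{-1}.$$

The variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\log(\psi+\epsilon)-\log\mathbb E_Q(\psi+\epsilon)$, followed by $\epsilon\downarrow0$, gives $\liminf\Delta_N\ge\sum_{j\in S}\chi_j$. This proves the formula.

If $S$ is nonempty, then $\mathbb E_P\psi\to\prod_S(2-s_j^{-2})^{-1/2}>\prod_Ss_j^{-1}$. Averaging $\psi$ over a bounded number of launches gives the required test. In the passive case, (2) gives $n_N\to\infty$. ∎

## C. Proofs of Theorems 2 and 3(i)

### C.1. Lemmas for the Construction

Call a function of $\tau$ **separable** if it has the form $\int\prod_iu_\theta(\tau_i)\,\pi(d\theta)$, with $u_\theta\ge0$ and $\pi$ a positive measure. Products and positive mixtures of separable functions are separable. An integrable separable function is a multiple of an ensemble density. If $x$ is a **linear statistic**, meaning an average $N^{-1}\sum_iu(\tau_i)$, then $e^{\theta x}$ is separable for every real $\theta$.

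Let $\mathcal G=\{\|D\|_\infty\le N^{-1/4}\}$ and $\mathcal G^+=\{\|D\|_\infty\le3N^{-1/4}\}$. A sequence of functionals $\mathcal M_N(D)$ is **representable** if there are bounded separable functions $q$ and functions $R$ such that

$$q=\exp\big(N\mathcal M_N+R+O(N^{-2m})\big)\text{ on }\mathcal G^+,\qquad |R|\le C,\qquad\mathbb E_PR^2\le CN^{1-4m}.$$

Finite sums of representable functionals are representable. An error $O(\|D\|_\infty^J)$ does not affect representability, by the choice of $J$. Affine functionals are representable.

So is any positive semidefinite quadratic form $\mathcal M_N$ that is continuous in $|\cdot|$. Indeed, $\mathcal M_N(D)=N^{-2}\sum_{i,j}k(\tau_i,\tau_j)$ for a continuous positive semidefinite kernel $k$. If $W$ is a centered Gaussian process with covariance $2k/N$, then $e^{N\mathcal M_N}=\mathbb E\prod_ie^{W(\tau_i)}$.

**Lemma 3 (Localization).** *If $\mathcal L_N$ is representable, then $\Delta_N\le CN^{1-4m}$.*

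*Proof.* By Lemma 2, after rescaling, $q=p\exp(R+O(N^{-2m}))$ on $\mathcal G^+$. In particular, $q\le Cp$ there. We remove the curves that put appreciable mass elsewhere.

Let $k=\lceil N^{3/4}\rceil$. Changing $k$ coordinates of a point of $\mathcal G$ leaves it in $\mathcal G^+$. For every product probability $\nu$,

$$\nu(\mathcal G)\big(1-\nu(\mathcal G^+)\big)\le e^{-k^2/N},\qquad \nu(\mathcal G^+)\ge\nu(\mathcal G)^{1-k/N}.\tag{5}$$

The first bound is concentration for the Hamming distance. For the second, use Han's inequality for relative entropy: on average, the marginals of $\nu(\cdot\mid\mathcal G)$ on $N-k$ coordinates have divergence at most $(1-k/N)\log(1/\nu(\mathcal G))$ from those of $\nu$. Filling in the other coordinates independently gives a law supported on $\mathcal G^+$, whose divergence is at least $\log(1/\nu(\mathcal G^+))$. See Boucheron et al. (2013) for both tools.

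Write $q$ as a positive mixture of product probabilities. Let $q'$ retain those with $\nu(\mathcal G)\ge e^{-k^2/(2N)}$. By (5), retained laws satisfy $1-\nu(\mathcal G^+)\le2e^{-k^2/(2N)}\nu(\mathcal G^+)$. Discarded laws satisfy $\nu(\mathcal G)\le e^{-k^3/(2N^2)}\nu(\mathcal G^+)$. Since $\int_{\mathcal G^+}q\le C$,

$$\int_{(\mathcal G^+)^c}q'+\int_{\mathcal G}(q-q')\le Ce^{-cN^{1/4}}.$$

Put $\tilde q=q'+e^{-\sqrt N}p_0$, and let $Q$ be its normalization. Using $\log u\le u-1$,

$$\mathrm{KL}(P\|Q)\le\int\big(p\log(p/\tilde q)-p+\tilde q\big).$$

On $\mathcal G\cap\{|\tilde q-q|\le N^{-2m}p\}$, the integrand is at most $Cp(R^2+N^{-4m})$. By Markov's inequality, Lemma 1(a) and the preceding bounds, the complement has mass $O(e^{-cN^{1/4}})$ under both $p$ and $\tilde q$. Finally, $\log(p/\tilde q)\le CN$ everywhere. ∎

**Lemma 4 (Moment matching).** *Consider smooth functions $\Phi$ on the unit ball of $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with derivatives through order $J+1$ bounded by $C$. Suppose that $\nabla^2\Phi(0)\succeq cI$ and that the last $d_2$ entries of $\nabla\Phi(0)$ are at least $c$.*

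*There is $K_0$ such that, for each such $\Phi$ and each $K\in[K_0,2K_0]$, some finitely supported positive measure $\pi$ on $\mathbb R^{d_1}\times\mathbb Z_{\ge0}^{d_2}$ satisfies*

$$\int e^{\theta\cdot w}\pi(d\theta)=e^{K\Phi(w)}\big(1+O(\|w\|^J)\big),$$

*uniformly over the class.*

*Proof.* Assume $\Phi(0)=0$. Put $b=\nabla\Phi(0)$ and $S=(\nabla^2\Phi(0))^{1/2}$. As $K\to\infty$, the derivatives at zero of

$$w\mapsto\exp\big(K\Phi(S^{-1}w/\sqrt K)-\sqrt K\,b\cdot S^{-1}w\big),$$

through order $J$, converge uniformly over the class to the standard normal moments.

Those moments are matched by strictly positive weights on the product Gauss–Hermite grid with $J+1$ nodes per axis. Monomials of degree at most $J$ are linearly independent on that grid. Hence all nearby moment vectors are matched by positive weights on all nearby sets of nodes.

Move each node $u$ by $O(K^{-1/2})$ so that the last $d_2$ entries of $\theta=Kb+\sqrt KSu$ are integers. For large $K$ they are positive. The resulting measure has the required Taylor coefficients through order $J$. Its support is bounded in terms of $K_0$, so Taylor's theorem finishes the proof. ∎

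For the next lemma, let $z_t$ be a vector of functionals of $D$. Assume that it vanishes at $D=0$, is Lipschitz in $D$ for the supremum norm, and solves $\dot z=g(t,D_t,z_t)$ with $g$ smooth. The initial value $z_0$ may depend on $D$. Each coordinate is either a linear statistic for all $t$, or the logarithm of a separable function for all $t$. Call coordinates of the second kind *logarithmic*.

**Lemma 5 (Block construction).** *Let smooth functions $\Lambda_N(t,x,z)$ converge to $\Lambda$ with all derivatives, locally uniformly. Suppose that, for all $t\in[0,T]$, the derivative of $\Lambda$ at $(t,0,0)$ in each logarithmic coordinate is positive. Then $\int_0^T\Lambda_N(t,D_t,z_t)\,dt$ is representable in either of the following cases.*

*(a) $m=2$, and the Hessian of $\Lambda$ in $(x,z)$ is positive definite at every $(t,0,0)$.*

*(b) $g=0$ and $\Lambda=\Lambda^1(t,x)+\Lambda^2(z)$, where $\nabla^2\Lambda^2(0)$ and all the matrices $(\partial_x^{r+s}\Lambda^1(t,0))_{r,s=1}^{m-1}$ are positive definite.*

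*Proof.* Divide $[0,T]$ into equal blocks of length $\delta$, with $K=N\delta\in[K_0,2K_0]$. The constants in Steps 1–3 do not depend on $K_0$.

**Step 1: Expansion on a block.** Fix a block starting at $t$. Let $x$ be the average of $D$ on the block, and put

$$y(\sigma)=D_{t+\delta\sigma}-x,\qquad\xi=(x,z_t),\qquad\rho=\delta+\|y\|_\infty.$$

Write $\langle\cdot\rangle$ for integration over $\sigma\in[0,1]$, so $\langle y\rangle=0$. The path $y$ depends only on the adoptions inside the block. Let $\doteq$ denote equality up to a function of $(\xi,y)$ that is $O(\rho^{2m})$ together with its gradient in $\xi$. We claim that

$$\frac1\delta\int_t^{t+\delta}\Lambda_N\doteq\Lambda_N(t,\xi)+\sum_{r=2}^{2m-1}\partial_x^r\Lambda_N(t,\xi)\frac{\langle y^r\rangle}{r!}+\delta\sum_{r=0}^{2m-2}\sum_{l=0}^{2m-1}\Lambda_{rl}(\xi)\langle\sigma^ly^r\rangle,\tag{6}$$

where the $\Lambda_{rl}$ and their derivatives are uniformly bounded.

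In case (b), this is Taylor's formula in $(\delta\sigma,y)$ with integral remainder. In case (a), also expand $z_{t+\delta\sigma}-z_t$ from its differential equation, giving each of $\delta$ and $y$ order one. Put $Y(\sigma)=\int_0^\sigma y$. Through order three, the additional terms are smooth functions of $\xi$ times

$$\delta Y,\quad\delta^2\sigma Y,\quad\delta\int_0^\sigma y^2,\quad\delta^2\int_0^\sigma sy(s)\,ds,\quad\delta^2\int_0^\sigma Y,\quad\delta yY.$$

By Fubini's theorem, the averages of the first five have the form in (6). The last has average $\delta Y(1)^2/2=0$.

**Step 2: Replacing moments by separable statistics.** Put $c_r=\partial_x^r\Lambda(t,0,0)$. The matrix $(c_{r+s})_{r,s=1}^{m-1}$ is positive definite. Hence there are distinct nonzero $\lambda_1,\dots,\lambda_{2m-2}$ and weights $\omega_i>0$ with

$$\sum_i\omega_i\lambda_i^r=c_r\qquad(2\le r\le2m-1).\tag{7}$$

To see this, extend $c_2,\dots,c_{2m-1}$ to a sequence with positive definite Hankel matrices by taking each new even term large. Apply Gaussian quadrature with $2m-2$ nodes. Move a node slightly if it is zero, solve the Vandermonde system again, and divide the weights by $\lambda_i^2$. By compactness, finitely many choices of nodes serve all $t$, with $\omega_i\ge c$.

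Let $w_j$, for $1\le j\le2m$, be the $\mathrm{Beta}(j,2m+1-j)$ densities. They span the polynomials of degree below $2m$, and their average is $1$. Define

$$\eta_{ij}=\log\langle w_je^{\lambda_iy}\rangle.$$

Each $e^{\eta_{ij}}$ is separable, because each $y(\sigma)$ is a linear statistic. Expanding the exponential and inverting a Vandermonde matrix gives two facts.

First, for $1\le r\le2m-2$, each $\langle\sigma^ly^r\rangle$ in (6) is a linear combination of the $e^{\eta_{ij}}-1$, up to $O(\rho^{2m-1})$.

Second, define smooth functions $\mu_r(\eta)$ by

$$\frac1{2m}\sum_j(e^{\eta_{ij}}-1)=\sum_{r=2}^{2m-1}\lambda_i^r\mu_r.$$

Since $\langle y\rangle=0$, we have $\mu_r=\langle y^r\rangle/r!+O(\rho^{2m})$. In particular, $\mu_r^2\doteq0$ for $r\ge m$.

For any fixed $L$, the block average (6) is therefore $\doteq\Phi(\xi,\eta)$, where

$$\Phi=\Lambda_N(t,\xi)+\sum_{r=2}^{2m-1}\partial_x^r\Lambda_N(t,\xi)\mu_r+L\sum_{r=m}^{2m-1}\mu_r^2+\delta\,\Phi_1(\xi,\eta)$$

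and $\Phi_1$ has uniformly bounded derivatives.

**Step 3: Convexity.** Regard $(\xi,\eta)$ as free variables, and first take the limit $N\to\infty$, in which $\delta=0$. By (7), $\partial\Phi/\partial\eta_{ij}=\omega_i/(2m)>0$ at the origin. The derivatives in the logarithmic coordinates of $z$ are positive by assumption.

Consider a direction $(\dot\xi,\dot\eta)$ whose induced increments $\dot\mu_r$ vanish for $r\ge m$. By (7), the Hessian in that direction is

$$\nabla^2\Lambda[\dot\xi,\dot\xi]+2\sum_{r=2}^{m-1}\dot\mu_r\,\nabla\partial_x^r\Lambda[\dot\xi]+\sum_{r,s=2}^{m-1}c_{r+s}\dot\mu_r\dot\mu_s+\sum_i\omega_i\operatorname{Var}_j(\dot\eta_{ij}),$$

where $j$ is uniform. In case (a), the two middle sums are empty. In case (b), the first three terms are the Hankel form at $(\dot x,\dot\mu_2,\dots,\dot\mu_{m-1})$ plus the Hessian of $\Lambda^2$. In both cases the expression is positive unless the direction is zero.

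A form that is positive definite on the kernel of a semidefinite form becomes positive definite when a large multiple of the latter is added. For large $L$, the full Hessian is thus positive definite, uniformly in $t$. The gradient and Hessian bounds persist for large $N$.

**Step 4: Multiplying the blocks.** Choose $K_0$ from Lemma 4. Use real exponents for the linear statistics, and integer exponents for $\eta$ and the logarithmic coordinates. Each $e^{K\Phi}$ is then approximated by a separable function with relative error $O(\|D\|_\infty^J)$. Over all blocks, the relative error on $\mathcal G^+$ is $O(N^{-2m})$.

It remains to bound the sum $R$ of the errors hidden by $\doteq$, each multiplied by $K$. If block $b$ contains $n_b$ adoptions, then $\rho_b\le C(1+n_b)/N$. Hence $|R|\le C\sum_b\rho_b^{2m}\le C$.

Resampling one customer changes $y$ in at most two blocks, say $b'$ and $b''$. In every block it changes $\xi$ by $O(1/N)$. Thus

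$$|R-R'|\le CN^{-2m}\Big[(1+n_{b'})^{2m}+(1+n_{b''})^{2m}+\frac1N\sum_b(1+n_b)^{2m}\Big].$$

Under $P_0$, the number of other customers in any block is binomial with bounded mean. The bracket therefore has bounded moments of every order. Lemma 1(c) gives $\mathbb E_P(R-\mathbb E_0R)^2\le CN^{1-4m}$. Absorb the constant $\mathbb E_0R$ into $q$. ∎

A nonlinear state produces interactions between distant times. To handle them, call

$$\Pi(D)=D_T^{r_0}\int_{0<t_n<\dots<t_1<T}\prod_{i=1}^nw_i(t_i)D_{t_i}^{r_i}\,dt$$

a **monomial**, where the $w_i$ are any smooth functions, $r_0\ge0$, and $r_i\ge1$ for $i\ge1$. Its *depth* is $n$ and its *degree* is $\sum_{i\ge0}r_i$.

**Lemma 6 (Nonlinear memory).** *Let $m=2$. If $\Pi$ has degree at least three, $a_N$ converges, and $\gamma>0$, then $a_N\Pi+\gamma|D|^2$ is representable.*

*Proof.* We use induction on the depth $n$. First write

$$\Pi=\int_0^Tw(t)\,D_t^r\,V_t\,Z_t\,dt,\tag{8}$$

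where $V_t$ is a product of linear statistics, and $Z_t$ is either $1$ or an iterated integral over $[0,t]$ of depth below $n$. We can arrange that at least three factors vanish at $D=0$, counting $D_t^r$ as $r$ factors and a nonconstant $Z_t$ as one.

For $n=0$, take $V=D_T^{r_0}$, $r=0$ and $w=1/T$. If $n=1$ or $r_1\ge2$, take $t=t_1$. Otherwise take $t=t_2$ and $V_t=D_T^{r_0}\int_t^Tw_1D\,ds$.

Every power of $x$ is a linear combination of exponentials $e^{\lambda x}$, up to $O(|x|^J)$. Every smooth weight is a difference of positive smooth weights. So, up to $O(\|D\|_\infty^J)$, a nonconstant $Z_t$ is a linear combination of separable functions

$$S_t=\int_{0<t_k<\dots<t_1<t}\prod_{i=1}^kw_i^+(t_i)e^{\lambda_iD_{t_i}}\,dt_1\cdots dt_k,\qquad k<n,\quad w_i^+>0.$$

The combination vanishes at $D=0$. Enlarge this finite family to include all its inner integrals.

Let $z_t$ consist of the linear factors of $V_t$, denoted $z_t^{\rm lin}$, and the coordinates $\log[(1+S_t)/(1+S_t|_{D=0})]$. This vector solves a smooth differential equation driven by $D$. Set

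$$\Xi=\int_0^T\Big(D_t^2+z_t^{\rm lin}\cdot z_t^{\rm lin}+\sum_S(1+S_t)\Big)dt.$$

In the variables $(D_t,z_t)$, the integrand of (8) has zero gradient and zero Hessian at the origin. The integrand of $\Xi$ has a positive definite Hessian and positive derivatives in the logarithmic coordinates. By Lemma 5(a), $a_N\Pi+\gamma'\Xi$ is representable for every $\gamma'>0$.

It remains to cancel $\gamma'\Xi$. Expand the exponentials, and integrate out each time variable that carries no power of $D$. This gives

$$\Xi=\text{affine}+\Xi_2+\Xi_3+O(\|D\|_\infty^J).$$

Here $\Xi_2$ is a quadratic form continuous in $|\cdot|$. The term $\Xi_3$ is a finite sum of monomials of degree at least three and depth below $n$, and it is zero if $Z=1$.

By induction, $-\gamma'\Xi_3+\frac\gamma2|D|^2$ is representable. For small $\gamma'$, the form $\frac\gamma2|D|^2-\gamma'\Xi_2$ is positive semidefinite, so it is representable too. Add the three functionals and cancel the affine part. ∎

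### C.2. Proof of Theorem 2

Take $m=2$. Apply variation of constants to the state equation around $(F,\bar h)$, and iterate. Up to $O(\|D\|_\infty^J)$, this writes $h_t-\bar h_t$ as a finite sum of smooth functions of $t$ times iterated integrals of powers of $D$, with smooth weights. Products of iterated integrals are sums of iterated integrals, by splitting the domain according to the order of the times. Hence

$$\mathcal L_N=\text{affine}+\tfrac12\mathcal Q_N+\sum_{k=1}^{k_0}a_{k,N}\Pi_k+O(\|D\|_\infty^J).$$

The $\Pi_k$ are fixed monomials of degree at least three, the $a_{k,N}$ are polynomials in $1/N$, and $|\mathcal Q_N-\mathcal Q|\le C|D|^2/N$.

By (3), Lemma 2 and density, $\mathcal Q_N\ge\frac\gamma2|D|^2$ for large $N$. Thus $\frac12\mathcal Q_N-\frac\gamma4|D|^2$ is representable. By Lemma 6, so is each $a_{k,N}\Pi_k+\frac{\gamma}{4k_0}|D|^2$. Therefore $\mathcal L_N$ is representable. Apply Lemma 3 and (2). ∎

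### C.3. Proof of Theorem 3(i)

Apply Lemma 5(b) with $z_t=D_T$ and

$$\Lambda_N(t,x,z)=\Psi_N(t,F_t+x)+\Gamma_N(T,F_T+z)/T.$$

Its hypotheses hold because $H_{m-1}(t)$ is positive definite and $\partial_x^2\Gamma(T,F_T)=\partial_x\log\varphi(T,F_T)>0$. Lemma 3 and (2) finish the proof. ∎

## D. Proof of Theorem 3(ii)

By continuity, choose $t_*\in(0,T)$ and $a\in\mathbb R^m$ with $a^\top H_m(t_*)a=-1$. Put $c_r=\partial_x^r\Psi(t_*,F_{t_*})$, and fix a small $\epsilon>0$. For $t=t_*+2j\epsilon/N$ with $0\le j<N/2$, let

$$I_t=[t,t+\epsilon^2/N),\qquad I_t'=I_t+\epsilon/N.$$

Define

$$G_t(\tau_1,\dots,\tau_{2m})=\sum_{r,s=1}^ma_ra_sN^{r+s}\prod_{i\le r+s}(\mathbf 1_{I_t}-\mathbf 1_{I'_t})(\tau_i)\prod_{r+s<i\le2m}\mathbf 1_{I'_t}(\tau_i).$$

Let $S_t$ be the average of $G_t$ over ordered tuples of distinct customers, and put $S=\sum_tS_t$.

**Mean under an ensemble.** For any curve $\mu$,

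$$\mathbb E_{\mu^{\otimes N}}S_t=\Big(\sum_{r=1}^ma_rN^r\big(\mu(I_t)-\mu(I'_t)\big)^r\mu(I'_t)^{m-r}\Big)^2\ge0.$$

Hence $\mathbb E_QS\ge0$ for every ensemble.

**Mean under the generator.** Fix a configuration with $\tau_1,\dots,\tau_{2m}\in I'_t$. Let $\nabla_i$ denote the change in a function when $\tau_i$ is moved back by $\epsilon/N$. This move adds $N^{-1}\mathbf 1_{J_i}$ to $D$, where $J_i=[\tau_i-\epsilon/N,\tau_i)$.

For $2\le k\le2m$ and $u\in[0,1/N]^k$, put

$$W(u)=\exp\Big(N\mathcal L_N\big(D+\textstyle\sum_iu_i\mathbf 1_{J_i}\big)\Big).$$

Any intersection of the $J_i$ has length $(1+O(\epsilon))\epsilon/N$. So, for a nonempty set $B$ of indices,

$$\partial_B\log W=N\int_{\cap_{i\in B}J_i}\partial_x^{\#B}\Psi_N\,dt=\epsilon\big(c_{\#B}+O(\epsilon+\|D\|_\infty+1/N)\big).$$

The implied constants do not depend on $\epsilon$. The ratio $\partial_1\cdots\partial_kW/W$ is a sum, over partitions of the indices, of products of these terms. Partitions with at least two parts contribute $O(\epsilon^2)$. Also, $W(u)=W(0)(1+O(1/N))$. Integrating over the cube and using Lemma 2 gives

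$$N^k\nabla_1\cdots\nabla_kp=p\cdot\big(\epsilon c_k+O(\epsilon^2+\epsilon\|D\|_\infty+1/N)\big).$$

By translation invariance of Lebesgue measure, $\mathbb E_PS_t$ is the integral of $\sum_{r,s}a_ra_sN^{r+s}\nabla_1\cdots\nabla_{r+s}p$ over these configurations. For small $\epsilon$ and large $N$,

$$\mathbb E_PS_t\le-\tfrac\epsilon2P(\tau_1,\dots,\tau_{2m}\in I_t')+CP(\|D\|_\infty>\epsilon).$$

The first probability is at least $cN^{-2m}$, because hazards are bounded above and below. The second is exponentially small by Lemma 1(a). Summing over $t$ gives $\mathbb E_PS\le-cN^{1-2m}$.

**Fluctuations.** The statistic $S_t$ depends only on the adoptions in $I_t\cup I'_t$. It is bounded by a constant times the $2m$-th power of their number. Hence $|S|\le CN^{2m}$. Under $P_0$, resampling one customer changes $S$ by a quantity with bounded moments. By Lemma 1(c), $\tilde S=S-\mathbb E_0S$ satisfies $\mathbb E_P\tilde S^2\le CN$.

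**Separation.** Let $q$ be any ensemble density, and put $\mathsf h^2=\int(\sqrt q-\sqrt p)^2$. Then

$$cN^{1-2m}\le\int\tilde S(q-p)=\int\tilde S(\sqrt q-\sqrt p)^2+2\int\tilde S\sqrt p\,(\sqrt q-\sqrt p)\le CN^{2m}\mathsf h^2+C\sqrt N\,\mathsf h.$$

Whichever term on the right is larger, $\mathsf h^2\ge cN^{1-4m}$. Since $\mathrm{KL}(P\|Q)\ge\mathsf h^2$, this proves the bound on $\Delta_N$.

Finally, we use the testing theorem of Le Cam (1986) and Birgé (1984). If every member of a dominated convex family satisfies $\mathsf h^2\ge\eta$ relative to $P$, then some test on $n$ independent observations has both error probabilities at most $e^{-n\eta/2}$, uniformly over the family. The ensembles form such a family, so $n_N\le CN^{4m-1}$. ∎

## E. Proof of Proposition 1

Let $D=D_v$, let $y=k*\dot D$, and put $u=Av=y/\bar\varphi$. By Lemma 2,

$$\mathcal Q(D)=\int_0^T(2u\dot D-u^2\dot F)\,dt+2\int_0^TyD\,dt.\tag{9}$$

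Extend $D$ by zero to negative times. Then

$$y_t=k(T)D_t+\int_0^T(-k'(r))(D_t-D_{t-r})\,dr.$$

Since $k'\le0$, Cauchy–Schwarz gives $\int yD\ge k(T)\int D^2$.

For the first term of (9), consider the Laplace transform $\hat k(z)=\sum_j\beta_j/(z+b_j)$. It decreases between its poles, so its zeros interlace them. Partial fractions give

$$1/\hat k(z)=z/k(0)+c_0-\hat g(z),$$

where $g$ is a nonnegative combination of decaying exponentials. Evaluating at zero shows that $\int_0^\infty g\le c_0$.

Inverting $y=k*\dot D$ and $\bar\varphi-\varphi_0=k*\dot F$ yields

$$\dot D=\frac{\dot y}{k(0)}+c_0y-g*y,\qquad \dot F\le\frac{\dot{\bar\varphi}}{k(0)}+c_0\bar\varphi-g*\bar\varphi.$$

Using $2u_tu_s-u_t^2\le u_s^2$, we obtain

$$2u\dot D-u^2\dot F\ge\frac1{k(0)}\frac d{dt}\frac{y^2}{\bar\varphi}+c_0\bar\varphi u^2-g*(\bar\varphi u^2).$$

The last two terms together have nonnegative integral. Therefore

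$$\mathcal Q(D)\ge\frac{y_T^2}{k(0)\bar\varphi_T}+2k(T)\int_0^TD^2\,dt.$$

Since $y_T=k(0)D_T+O\big((\int D^2)^{1/2}\big)$, condition (3) follows. ∎
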